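Claude

*Autonomous unpublished manuscript*

*Article*

# Sharp Size-Independent Rates for the Convex Approximation of Approximately Convex Lipschitz Matrix Mappings

**Abstract:** By the Hyers–Ulam theorem, a real $\epsilon$-convex function of $d$ variables lies within $O(\epsilon)$ of a convex function. We determine what replaces this estimate for 1-Lipschitz mappings from $[0,1]^d$ into the Hermitian matrices with the Loewner order, when the bound must be independent of the matrix size. The optimal rate is $\epsilon^{1/2}$ for $d=1$ and $\epsilon^{1/3}$ for every $d\ge2$. The upper bounds hold in every unital C\*-algebra. The lower bounds use matrices of size 2 and of size $O(\epsilon^{-2/3})$, respectively. They are attained by smooth differences of convex mappings whose strong $\epsilon$-subdifferential is nonempty everywhere. As an application, the same rates measure the tolerance lost when the approximate subdifferentials of a 1-Lipschitz difference with this property are replaced by those of a convex mapping.

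**Keywords:** approximate convexity; approximate subdifferential; Loewner order; Hyers–Ulam stability; DC programming

**MSC:** 26B25; 39B82; 47A63; 90C26

## 1. Introduction

DC programming studies a nonconvex problem through two convex components [1], and their approximate subdifferentials carry global information about it. Hiriart-Urruty [2] used these sets to characterize global minimizers, and Martínez-Legaz and Seeger [3] computed the approximate subdifferential of a difference. Ammar, Laghdir, Ed-dahdah and Hanine [4] carried this formula over to cone-convex mappings by scalarization.

For a real function $f$, such a formula describes a convex relaxation. If $\partial_\epsilon f(x)$ is nonempty for every $x$, the supremum of the affine minorants of $f$ is a convex function between $f-\epsilon$ and $f$. The result of [4] raises the corresponding vector question. If the strong $\epsilon$-subdifferential of $H-K$ is nonempty everywhere, how close is $H-K$ to a convex mapping? For the coordinatewise order, the scalar argument applies. For the Loewner order, suprema generally do not exist [5]. Scalarization gives one convex function for each positive functional, but these functions need not come from a single mapping.

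This is a stability problem for the convexity inequality. Hyers and Ulam [6] and Green [7] proved a linear estimate for real functions of finitely many variables. Best constants and more general error terms are treated in [8,9], and the failure on infinite-dimensional domains in [10,11]. The cone-valued result of [12] concerns set-valued mappings and does not supply a single-valued approximant. Hölder error bounds are known for a fixed linear matrix inequality [13], with constants and exponents that depend on the inequality. To our knowledge, no optimal rate was known for the stability of Loewner convexity.

Our aim is to find this rate, uniformly in the matrix size, for 1-Lipschitz $\epsilon$-convex mappings on $[0,1]^d$ with $0<\epsilon\le1$. Ordinary smoothing gives the bound $C_d\epsilon^{1/3}$ in every order unit Banach space. Our two main results are the following.

- In one variable, the bound improves to $240\,\epsilon^{1/2}$ in every unital C\*-algebra. This rate is optimal whenever the algebra is noncommutative.
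- In two or more variables, the rate $\epsilon^{1/3}$ is optimal for matrices of size at least $12\epsilon^{-2/3}$.

Thus a matrix mapping can be within $O(\epsilon)$ of convex after every normalized scalarization, and within $O(\epsilon^{1/2})$ of convex on every segment, while its distance from the convex mappings has order $\epsilon^{1/3}$.

Section 2 contains notation and preliminary results. Section 3 treats one variable and shows that the improvement fails for general cones. Section 4 treats several variables. Section 5 applies the results to DC problems, and Section 6 discusses what remains open.

## 2. Preliminaries

Throughout, $D=[0,1]^d$ carries the Euclidean distance, and $\varphi$ is a fixed smooth probability density with compact support in $\operatorname{int}D$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

The space $G$ is an order unit Banach space. It is ordered by a closed convex cone $G_+$, and its closed unit ball is $\{y:-e\le y\le e\}$ for some $e\in G_+$. A state is a positive functional $g^*$ with $g^*(e)=1$. An element is positive if and only if every state is nonnegative on it.

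The main example is the self-adjoint part $\mathcal A_{sa}$ of a unital C\*-algebra $\mathcal A$, with $e$ its identity. This includes the space $\mathbb H_n$ of Hermitian $n\times n$ matrices. We write $\|\cdot\|_1$ for the trace norm. The notation $\pm X\le Y$ means that both inequalities hold.

Mappings $F:D\to G$ are understood to equal $+\infty$ outside $D$. Following [4,14], the strong $\eta$-subdifferential, for $\eta\in G_+$, is
$$\partial^s_\eta F(x):=\{T\in L(\mathbb R^d,G):\ T(y-x)-\eta\le F(y)-F(x),\ \forall y\in D\}.$$

**Definition 1.** Let $\epsilon\ge0$. The mapping $F$ is *$\epsilon$-convex* if
$$F(tx+(1-t)y)\le tF(x)+(1-t)F(y)+\epsilon e,\qquad \forall x,y\in D,\ \forall t\in[0,1],$$
and *convex* if this holds with $\epsilon=0$. It is *$\epsilon$-supported* if it is of class $C^2$ and $F'(x)\in\partial^s_{\epsilon e}F(x)$ for all $x\in D$.

We set
$$\operatorname{dist}(F):=\inf\{\|F-P\|_\infty:\ P:D\to G\text{ is continuous and convex}\},$$
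$$\Omega_d(G,\epsilon):=\sup\{\operatorname{dist}(F):\ F:D\to G\text{ is 1-Lipschitz and }\epsilon\text{-convex}\}.$$
By scaling, an $L$-Lipschitz $\epsilon$-convex mapping satisfies $\operatorname{dist}(F)\le L\,\Omega_d(G,\epsilon/L)$.

**Theorem 1** ([6]). *For every $d$, there is a constant $k_d$ such that every real $\epsilon$-convex function on an open convex subset of $\mathbb R^d$ is uniformly within $k_d\epsilon$ of a convex function.*

We use three standard facts about a unital C\*-algebra $\mathcal A$ (see [15], Sections 3.2 and 3.3, and [16], Section I.9).

- *Jordan decomposition.* A bounded Hermitian functional $\mu$ is a difference $\mu_+-\mu_-$ of positive functionals with $\|\mu\|=\|\mu_+\|+\|\mu_-\|$.
- *Radon–Nikodym theorem.* Let $\omega$ be a state, with cyclic representation $\pi$ and cyclic vector $w_0$, and let $\mathcal B=\pi(\mathcal A)'$. Put $[b,a]:=\langle b\pi(a)w_0,w_0\rangle$. Then $b\mapsto[b,\cdot\,]$ is a linear order isomorphism from $\mathcal B_{sa}$ onto the Hermitian functionals lying between two real multiples of $\omega$. It maps $1$ to $\omega$.
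- *Kadison transitivity.* If $\pi$ is irreducible, then on any finite-dimensional subspace a given contraction agrees with some $\pi(a)$, where $\|a\|\le2$.

The following lemma will be used for the lower bounds.

**Lemma 1.**

1. *If $\partial^s_{\epsilon e}F(x)\neq\emptyset$ for every $x\in D$, then $F$ is $\epsilon$-convex.*
2. *Let $\xi(\alpha)\in\mathbb R^d$ and $\psi(x,\alpha)\in\mathbb C^n$ be smooth, and let $\mathbb E$ denote the average over $\alpha\in[0,2\pi]$. Put $\sigma_{ij}(x):=\varphi(x)\,\mathbb E[\xi_i\xi_j\psi\psi^*]$. Then every $C^2$ mapping $F:D\to\mathbb H_n$ satisfies*
$$-\int_D\varphi(x)\,\mathbb E\big\langle(\partial_\xi^2F)(x)\psi,\psi\big\rangle\,dx\ \le\ \operatorname{dist}(F)\int_D\Big\|\sum_{i,j}\partial_i\partial_j\sigma_{ij}\Big\|_1dx.\tag{1}$$
3. *Suppose that $\mathcal A$ has an irreducible representation of dimension at least $n$. If $F:D\to\mathbb H_n$ is 1-Lipschitz and $\epsilon$-supported, there is a mapping $\tilde F:D\to\mathcal A_{sa}$ with the same two properties and $\operatorname{dist}(\tilde F)\ge\frac14\operatorname{dist}(F)$.*

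**Proof.** 1. Take an approximate subgradient at $tx+(1-t)y$, and average its inequalities at $x$ and $y$.

2. Put $\Lambda(P):=\int\operatorname{tr}(P\sum\partial_i\partial_j\sigma_{ij})$. By integration by parts, the left side of (1) equals $-\Lambda(F)$, and $\Lambda(P)\ge0$ for smooth convex $P$. Mollification extends this inequality to continuous convex $P$. Hence $-\Lambda(F)\le\Lambda(P-F)$, which gives (1).

3. Let $\pi$ be the representation, and let $w_1,\dots,w_n$ be orthonormal vectors. Apply transitivity to $M_n(\mathcal A)$ so that $(w_j,0,\dots,0)$ is sent to the vector with $w_1$ in position $j$ and zeros elsewhere. The first column $(a_i)$ of the resulting element satisfies $\pi(a_i)w_j=\delta_{ij}w_1$ and $\sum a_i^*a_i\le4e$. The linear maps
$$\iota(X):=\sum_{i,j}X_{ij}a_i^*a_j,\qquad \kappa(a):=\big(\langle\pi(a)w_j,w_i\rangle\big)_{ij}$$
are positive, with $\iota(e)\le4e$, $\kappa(e)=e$ and $\kappa\circ\iota=\mathrm{id}$. Take $\tilde F=\frac14\iota\circ F$. Applying $\kappa$ to its convex approximants gives the distance estimate. $\square$

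## 3. Convex Approximation of Mappings of One Variable

The upper bound is proved by duality. An obstruction to convex approximation is a curve of positive functionals, and we decompose it, up to a small error, into positive piecewise affine curves at dyadic scales. In the commutative case, positive parts would serve this purpose. We replace them by
$$\Phi(A,N):=A(A+N)^{-1}A=A-N+N(A+N)^{-1}N,\tag{2}$$
where $A\ge0$ and $N$ is positive and invertible. The operator $A-\Phi(A,N)$ is the parallel sum of Anderson and Duffin [17]. By (2), $\Phi$ is decreasing in $N$, and
$$\Phi(A,N)\ge0,\qquad A-N\le\Phi(A,N)\le A.\tag{3}$$

**Lemma 2.** *Let $A_0,A_+,A_-,N$ be bounded positive operators on a Hilbert space, with $N$ invertible, and let $0<\theta\le\frac12$. Put $A=\frac12(A_++A_-)$ and $B=\frac12(A_+-A_-)$. If*
$$\pm B\le\theta(A+N),\qquad \pm(A-A_0)\le\tfrac12\theta N,\tag{4}$$
*then*
$$\tfrac12\big(\Phi(A_+,2N)+\Phi(A_-,2N)\big)\le\Phi(A_0,N)+3\theta^2N.$$

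**Proof.** Put $S=A+2N$ and $X=S^{-1/2}BS^{-1/2}$. Then $\|X\|\le\theta$, so
$$\tfrac12\big((S+B)^{-1}+(S-B)^{-1}\big)-S^{-1}=S^{-1/2}X^2(1-X^2)^{-1}S^{-1/2}\le\tfrac43\theta^2S^{-1}.$$
Since $(2N)S^{-1}(2N)\le2N$, the second expression in (2) gives
$$\tfrac12\big(\Phi(A_+,2N)+\Phi(A_-,2N)\big)\le\Phi(A,2N)+\tfrac83\theta^2N.$$

The map $(Y,Z)\mapsto YZ^{-1}Y$ is subadditive for self-adjoint $Y$ and positive invertible $Z$ (see [18]), because
$$\langle YZ^{-1}Yv,v\rangle=\sup_u\big(2\operatorname{Re}\langle Yv,u\rangle-\langle Zu,u\rangle\big).$$
Put $E=A-A_0$, and note that $N+E\ge\frac34N$. Subadditivity for the pairs $(A_0,A_0+N)$ and $(E,N+E)$ yields
$$\Phi(A,2N)\le\Phi(A_0,N)+\tfrac43EN^{-1}E\le\Phi(A_0,N)+\tfrac13\theta^2N.$$
Combining the two estimates proves the lemma. $\square$

**Theorem 2.** *For every unital C\*-algebra $\mathcal A$ and every $\epsilon>0$,*
$$\Omega_1(\mathcal A_{sa},\epsilon)\le240\sqrt\epsilon.$$

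**Proof.** Let $F:[0,1]\to\mathcal A_{sa}$ be 1-Lipschitz and $\epsilon$-convex. If $\sqrt\epsilon>4^{-3}$, the constant mapping $F(1/2)$ is a sufficient approximant. Otherwise, choose an integer $p\ge3$ with $\sqrt\epsilon\le4^{-p}<4\sqrt\epsilon$. For $0\le k\le p$, set
$$\ell_k=2^{-p-k},\qquad \tau_k=3^{-k},\qquad \theta_k=\ell_k/\tau_k,\qquad \Gamma_k=\ell_k\mathbb Z\cap(0,1).$$
Then $\theta_k\le(3/4)^p<1/2$. The second differences
$$W_k(t):=\ell_k^{-1}\big(F(t-\ell_k)-2F(t)+F(t+\ell_k)\big),\qquad t\in\Gamma_k,$$
satisfy
$$W_k(t)\ge-2\epsilon\ell_k^{-1}e,\qquad \sum_{t\in\Gamma_k}W_k(t)\le2e.\tag{5}$$
The first inequality follows from $\epsilon$-convexity. The second follows by telescoping and the Lipschitz bound.

*Step 1: separation.* Let $\bar\Gamma=\Gamma_p\cup\{0,1\}$ and $\delta=230\sqrt\epsilon$. Write $\Delta$ for the difference operator defining $W_p$. We claim that some $u:\bar\Gamma\to\mathcal A_{sa}$ satisfies $\|u\|_\infty\le\delta$ and $W_p+\Delta u\ge0$ on $\Gamma_p$. The piecewise affine interpolant of $F+u$ is then convex and lies within $\delta+\ell_p\le234\sqrt\epsilon$ of $F$, which proves the theorem.

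Suppose that the claim fails. The convex set $\{W_p+\Delta u:\|u\|_\infty\le\delta\}$ then misses the positive cone of $(\mathcal A_{sa})^{\Gamma_p}$, and this cone has nonempty interior. Hence there are positive functionals $\rho(t)$, not all zero, with
$$\sum_{t\in\Gamma_p}\rho(t)\big(W_p(t)+\Delta u(t)\big)\le0\qquad\text{whenever }\|u\|_\infty\le\delta.$$
Extend $\rho$ by zero outside $(0,1)$ and affinely between consecutive points of $\bar\Gamma$. Put $\mu(s)=\Delta\rho(s)$ for $s\in\bar\Gamma$. Then
$$\rho(t)=\sum_{s\in\bar\Gamma}(t-s)_+\,\mu(s)\ge0,\qquad\forall t\in\mathbb R.\tag{6}$$
In particular $\mu\ne0$, and we normalize so that $\sum_s\|\mu(s)\|=1$. Summing by parts and taking the supremum over $u$, we obtain
$$\sum_{t\in\Gamma_p}\rho(t)(W_p(t))\le-\delta.\tag{7}$$

Let $\Pi(s)=\mu(s)_++\mu(s)_-$. Then $\omega=\sum_s\Pi(s)$ is a state. By the Radon–Nikodym theorem, we may regard $\rho(t)$, $\mu(s)$ and $\Pi(s)$ as elements of the commutant $\mathcal B$ associated with $\omega$. With this identification,
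$$\pm\mu(s)\le\Pi(s),\qquad\sum_s\Pi(s)=1,\qquad0\le\rho(t)\le1.$$

*Step 2: an almost increasing family of minorants.* Define
$$N_k(t):=\tau_k\sum_{|s-t|\le\tau_k}\Pi(s)+\tau_k^2\,1,\qquad M_k(t):=\Phi(\rho(t),N_k(t)).$$
We have $N_k\le2\tau_k1$ and $M_k(0)=M_k(1)=0$. For a function $Y$ on $\Gamma_{k-1}$, let $JY$ be its piecewise affine interpolant with value zero at $0$ and $1$. For $1\le k\le p$, put
$$h_k:=6\theta_k^2\tau_k=6\cdot4^{-p}(3/4)^k,\qquad Y_k:=M_k-JM_{k-1}+h_k1.$$
We show that
$$0\le Y_k\le N_k+JN_{k-1}+h_k1\qquad\text{on }\Gamma_k.\tag{8}$$

At points of $\Gamma_{k-1}$, the lower bound follows from $N_{k-1}\ge N_k$. Let $t\in\Gamma_k\setminus\Gamma_{k-1}$, and omit the index $k$ from $\ell,\tau,\theta$. We verify (4) for $A_0=\rho(t)$, $A_\pm=\rho(t\pm\ell)$ and $N=N_k(t)$. By (6),
$$A-A_0=\tfrac12\sum_s(\ell-|s-t|)_+\,\mu(s),$$
which gives the second condition in (4). Similarly,
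$$\rho(t\pm\tau)=A\pm\theta^{-1}B+\sum_sc_\pm(s)\mu(s).$$
Here $c_\pm(s)$ is the difference, at $t\pm\tau$, between the function $(\,\cdot-s)_+$ and its secant line through the abscissas $t-\ell$ and $t+\ell$. It vanishes if $|s-t|\ge\tau$, and $|c_\pm(s)|\le\tau$. Since $\rho(t\pm\tau)\ge0$, we get $0\le A\pm\theta^{-1}B+N$. This is the first condition in (4).

As $\tau_{k-1}=3\tau\ge\tau+\ell$, we also have $N_{k-1}(t\pm\ell)\ge2N$. Lemma 2 now gives
$$JM_{k-1}(t)\le M_k(t)+3\theta^2N\le M_k(t)+h_k1,$$
which is the lower bound in (8). For the upper bound, (3) gives $M_k-JM_{k-1}\le\rho-J\rho+JN_{k-1}$, and the second condition in (4) gives $\rho-J\rho\le N_k$.

*Step 3: summation over the scales.* For $Y:\Gamma_k\to\mathcal B_{sa}$, put
$$\Lambda_k(Y):=\sum_{t\in\Gamma_k}[Y(t),W_k(t)],\qquad m_k(Y):=\ell_k\sum_{t\in\Gamma_k}[Y(t),e].$$
For $t\in\Gamma_{k-1}$, we have $W_{k-1}(t)=W_k(t)+\frac12W_k(t-\ell_k)+\frac12W_k(t+\ell_k)$. Therefore $\Lambda_k(JY)=\Lambda_{k-1}(Y)$, and likewise $m_k(JY)=m_{k-1}(Y)$. By (5),
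$$\Lambda_k(1)\le2,\qquad\Lambda_k(Y)\ge-2\epsilon\ell_k^{-2}m_k(Y)\quad\text{if }Y\ge0.\tag{9}$$

Each $\Pi(s)$ occurs in at most $2\tau_k/\ell_k+1$ of the operators $N_k(t)$ with $t\in\Gamma_k$. Hence $m_k(N_k)\le4\tau_k^2$, and (8) gives $m_k(Y_k)\le40\tau_k^2+h_k$. It follows from (9) that
$$\begin{aligned}\Lambda_k(M_k)-\Lambda_{k-1}(M_{k-1})&=\Lambda_k(Y_k)-h_k\Lambda_k(1)\\&\ge-80\,\epsilon\,4^p(4/9)^k-12\,\epsilon\,3^k-12\cdot4^{-p}(3/4)^k.\end{aligned}$$
The sum of the right sides over $1\le k\le p$ is at least $-82\,\epsilon\,4^p-36\cdot4^{-p}$.

Finally, $0\le M_0\le1$ and $0\le\rho-M_p\le N_p$, so
$$\Lambda_0(M_0)\ge-2\epsilon\,4^p,\qquad\Lambda_p(\rho-M_p)\ge-8\epsilon\,4^p(4/9)^p\ge-\epsilon\,4^p.$$
Altogether,
$$\Lambda_p(\rho)\ge-85\,\epsilon\,4^p-36\cdot4^{-p}\ge-229\sqrt\epsilon.$$
This contradicts (7). $\square$

**Proposition 1.** *For $0<\epsilon\le1$, there is a 1-Lipschitz $\epsilon$-supported polynomial mapping $F:[0,1]\to\mathbb H_2$ with $\operatorname{dist}(F)\ge c\sqrt\epsilon$.*

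**Proof.** Let $a=\frac23\sqrt\epsilon$, and define $F$ by $F(0)=F'(0)=0$ and
$$F''(t)=\begin{pmatrix}t^2-a&t\\t&1\end{pmatrix}.$$
Then $F$ is 2-Lipschitz. The probability density $2(1-s)$ on $[0,1]$ has variance $1/18$. Hence, for $v\in\mathbb C^2$,
$$\begin{aligned}\langle(F(t+h)-F(t)-hF'(t))v,v\rangle&=h^2\int_0^1(1-s)\big(|(t+sh)v_1+v_2|^2-a|v_1|^2\big)ds\\&\ge\Big(\frac{h^4}{36}-\frac{ah^2}2\Big)|v_1|^2\ge-\epsilon|v|^2.\end{aligned}$$
Apply (1) with $\xi=1$ and $\psi(t)=(1,-t)$. The left side equals $a$, and the integral on the right is an absolute constant. Thus $F/2$ has the required properties. $\square$

Together with Lemma 1, these results settle the case of one variable.

**Corollary 1.** *For every noncommutative unital C\*-algebra $\mathcal A$ and $0<\epsilon\le1$,*
$$c\sqrt\epsilon\le\Omega_1(\mathcal A_{sa},\epsilon)\le240\sqrt\epsilon.$$

The proof of Theorem 2 uses operator multiplication. The next proposition shows that its conclusion fails for general orders.

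**Proposition 2.** *There is an order unit Banach space $G$ with $\Omega_1(G,\epsilon)\ge c\,\epsilon^{1/3}$ for all $0<\epsilon\le1$.*

**Proof.** On $\mathbb T=\mathbb R/\mathbb Z$, let $|s|_{\mathbb T}$ be the distance to $0$, and let $k(s)=8|s|_{\mathbb T}-1$. Then $\int k=1$ and $|k|\le3$. Take
$$G=C(\mathbb T),\qquad G_+=\{y:\ y\ge0\text{ and }k*y\ge0\text{ pointwise}\},\qquad e=1.$$
The order unit norm is $\max(\|y\|_\infty,\|k*y\|_\infty)$, which is equivalent to the supremum norm.

Let $r=(2^{-14}\epsilon)^{1/3}<1/16$, and let $\phi$ be a continuous probability density on $\mathbb T$ supported in $[-r,r]$. Define $F$ by $F(0)=F'(0)=0$ and $F''(t)=\phi(\,\cdot-t)+1-16r$. Then $F$ is 6-Lipschitz, $F''(t)$ is pointwise nonnegative, and
$$8|s-t|_{\mathbb T}-24r\le(k*F''(t))(s)\le8|s-t|_{\mathbb T}-8r.\tag{10}$$

Consider the Taylor remainder $R$ of $F$ over a step of length $h\le1$, and fix $s$. In the first half of the step, the times $t$ with $|s-t|_{\mathbb T}\ge h/8$ have measure at least $h/4$. Thus (10) gives
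$$(k*R)(s)\ge h^3/8-12rh^2\ge-2^{14}r^3=-\epsilon.$$
Since $R$ is also pointwise nonnegative, $F$ is $\epsilon$-supported.

For continuous $P:[0,1]\to G$, put $u(t,s)=(k*P(t))(s)$ and
$$\Lambda(P):=\int_0^1\big(\varphi''(t)u(t,t)+2\varphi'(t)u_s(t,t)+\varphi(t)u_{ss}(t,t)\big)dt.$$
Because $k''$ is a finite measure, convolution with $k$ is bounded from $C(\mathbb T)$ to $C^2(\mathbb T)$. Hence $|\Lambda(P)|\le C\|P\|_\infty$. For $P$ of class $C^2$, integration by parts gives $\Lambda(P)=\int\varphi(t)(k*P''(t))(t)\,dt$. By mollification, $\Lambda\ge0$ on continuous convex mappings, whereas $\Lambda(F)\le-8r$ by (10). Therefore $\operatorname{dist}(F/6)\ge cr$. $\square$

## 4. Convex Approximation of Mappings of Several Variables

We first record the bound given by the usual smoothing argument.

**Proposition 3.** *For every $d$, there is a constant $C_d$ such that $\Omega_d(G,\epsilon)\le C_d\,\epsilon^{1/3}$ for every order unit Banach space $G$ and $0<\epsilon\le1$.*

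**Proof.** Let $F$ be 1-Lipschitz and $\epsilon$-convex. Put $r=\epsilon^{1/3}$ and
$$F_r(x):=\int_DF((1-r)x+ry)\varphi(y)\,dy.$$
Then $\|F_r-F\|_\infty\le r\sqrt d$. For each state $g^*$, Theorem 1 gives $g^*\circ F=f+b$ on $\operatorname{int}D$, with $f$ convex and $|b|\le k_d\epsilon$. The smoothed function $f_r$ is convex. Differentiating the kernel shows that the Hessian of $b_r$ has norm at most $C_d'\epsilon r^{-2}=C_d'r$, independently of $g^*$. Hence $F_r(x)+C_d'r|x|^2e$ is convex. $\square$

We now show that matrices attain this rate in two variables. The construction links one coordinate to the squares of a fine grid through a dyadic tree. Each level of the tree contributes a phase that depends on the direction of differentiation. Averaging over directions then cancels all interactions between distant levels in (1).

**Theorem 3.** *Let $d\ge2$ and $0<\epsilon\le1$. There are $n\le12\epsilon^{-2/3}$ and a smooth, 1-Lipschitz, $\epsilon$-supported mapping $F:[0,1]^d\to\mathbb H_n$ such that*
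$$\operatorname{dist}(F)\ge c\,\epsilon^{1/3}.$$

**Proof.** It suffices to treat $d=2$, since we can add dummy variables and restrict approximants to a slice. Choose $m\ge1$ so that $r=2^{-m}$ satisfies $r^3\le\epsilon\le8r^3$. For $0\le\nu\le m$, put $b_\nu=r^23^{m-\nu}$. Then
$$b_\nu2^\nu=r(3/2)^{m-\nu},\qquad b_\nu4^\nu=(3/4)^{m-\nu}.\tag{11}$$

*Step 1: fixed auxiliary functions.* For $x\in\mathbb R^2$, set
$$z(x)=(x_1+x_2)+2\mathrm i(x_1-x_2),\qquad q(x)=\tfrac12(\operatorname{Im}z)^2-(\operatorname{Re}z)^2=x_1^2+x_2^2-6x_1x_2.$$
We have $|z(x)|^2\ge2|x|^2$. Since $q(x)+8x_1^2=(3x_1-x_2)^2$, symmetry gives
$$q(x)\ge-8\min(x_1^2,x_2^2).\tag{12}$$

Let $g(y)=g_0(|y|)$, where $g_0$ is smooth, $g_0=0$ on $[0,3]$, $g_0''>0$ on $(3,\infty)$, $g_0'$ is bounded, and $g_0'(4)=1$. Then $g$ is convex and Lipschitz, and its Hessian is positive definite for $|y|>3$.

Define $Z_0:\mathbb R^2\to\mathbb H_2$ by
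$$\langle Z_0(y)w,w\rangle=\big|z(y)w_1-\overline{z(y)}\,w_2\big|^2.$$
This mapping is convex, because the right side is the squared modulus of a real-linear function of $y$. Let $\beta$ be smooth, equal to $1$ for $|y|\le4$ and to $0$ for $|y|\ge5$. For a sufficiently large constant $C_0$, the mapping $Z:=\beta Z_0+C_0\,g\,e$ is convex, since the Hessian of $g$ is uniformly positive definite on $4\le|y|\le5$. Moreover, $Z$ is Lipschitz and equals $Z_0$ for $|y|\le3$.

Choose smooth real functions $\chi$ and $f$ on $\mathbb R$ as follows. The function $\chi$ equals $1$ on $[-1,1]$ and is supported in $(-\frac32,\frac32)$. The function $f$ is convex, with $f''\ge1$ on $[-\frac12,\frac12]$ and $f''=0$ outside $[-1,1]$. For an interval $I$ with center $c_I$, put
$$\chi_I(t)=\chi\Big(\frac{t-c_I}{|I|}\Big),\qquad f_I(t)=|I|\,f\Big(\frac{t-c_I}{|I|}\Big).$$
If $I$ is a half of $\hat I$, then
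$$\chi_I=\chi_{\hat I}=1\quad\text{on the support of }f_I''.\tag{13}$$

*Step 2: the mapping.* We build a rooted tree. Level $0$ consists of a root $o$ and its only child, the square $D$. For $1\le\nu\le m$, level $\nu$ consists of the following three generations below each dyadic square $Q$ of side $2^{1-\nu}$ produced at the end of level $\nu-1$:

- $Q$ has one child $Q^*$, which is a second copy of the same square;
- $Q^*$ has two children, obtained by halving its first side;
- each of these has two children, obtained by halving its second side.

The leaves are the dyadic squares of side $r$. The number of nodes is
$$n=2+\tfrac73(4^m-1)\le3r^{-2}\le12\epsilon^{-2/3}.$$
Write $\nu(s)$ for the level of a node $s$, $\hat s$ for its parent, and $c_Q$ for the center of a square $Q$.

Index the coordinates of $\mathbb C^n$ by the nodes. Put $a_o=1$ and $a_s=\sqrt{b_{\nu(s)}}$ for $s\ne o$. For $v\in\mathbb C^n$, write $u_s=v_s/a_s$. Define $K(x)\in\mathbb H_n$ by letting $\langle K(x)v,v\rangle$ be the sum of the following terms:

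(a) for the node $D$, the term $b_0|x|^2|u_o-u_D|^2$;

(b) for each node $s=Q^*$, where $Q$ has side $\ell$, the term $b_{\nu(s)}\,\ell\,\langle Z((x-c_Q)/\ell)w,w\rangle$ with $w=(u_Q,u_{Q^*})$;

(c) for each node $s$ whose $i$-th side $I$ is a half of the $i$-th side of $\hat s$, the term $b_{\nu(s)}f_I(x_i)|u_{\hat s}-u_s|^2$;

(d) for each leaf $Q$, the additional term $r^3g((x-c_Q)/r)|u_Q|^2$.

Every term is convex in $x$. Since $b_{\nu(s)}=a_s^2\le a_{\hat s}^2$, the gradient of a term belonging to $s$ is bounded on $D$ by $C(|v_s|^2+|v_{\hat s}|^2)$. Each coordinate occurs in at most three terms. Thus $K$ is convex and $C$-Lipschitz on $D$ for the operator norm.

Let $E_o$ be the orthogonal projection onto the root coordinate, and set
$$F(x):=K(x)+10^{-4}\,r\,q(x)E_o.$$
This mapping is smooth and $C$-Lipschitz on $D$.

*Step 3: $F$ is $\epsilon$-supported.* Fix $v\in\mathbb C^n$, $x\in D$ and a unit vector $\xi\in\mathbb R^2$. Put
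$$\lambda=\min(\xi_1^2,\xi_2^2),\qquad k(t)=\langle K(x+t\xi)v,v\rangle,$$
where $t\ge0$ and $x+t\xi\in D$.

Let $Q$ be a leaf containing $x+t\xi$. Every rectangle on the path from $o$ to $Q$ contains this point. The term (a), (b) or (c) belonging to a node $s\ne o$ on the path therefore contributes at least
$$\lambda\,b_{\nu(s)}2^{\nu(s)}\big(|u_{\hat s}|-|u_s|\big)^2$$
to $k''(t)$. The path has at most three such nodes in each level. By (11), the sum of $(b_{\nu(s)}2^{\nu(s)})^{-1}$ along it is at most $9/r$. The Cauchy–Schwarz inequality gives
$$k''(t)\ge\tfrac19\lambda r\big(|v_o|-|u_Q|\big)^2.\tag{14}$$

We deduce that, for every admissible interval $[t_0,t_0+6r]$,
$$k'(t_0+6r)-k'(t_0)\ge\tfrac1{36}\lambda r^2|v_o|^2.\tag{15}$$
If every leaf met during $[t_0,t_0+r]$ satisfies $|u_Q|\le|v_o|/2$, this follows from (14). Otherwise, at some $t_1\in[t_0,t_0+r]$ the segment meets a leaf $Q$ with $|u_Q|>|v_o|/2$. Its term (d) has derivative zero at $t_1$. At time $t_1+5r$, the point $y=(x+(t_1+5r)\xi-c_Q)/r$ satisfies $4\le|y|\le6$ and $y\cdot\xi\ge4$. The derivative of the term is then
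$$r^2g_0'(|y|)\frac{y\cdot\xi}{|y|}\,|u_Q|^2\ge\tfrac16r^2|v_o|^2.$$
Since all terms are convex, (15) follows in this case too.

By (15), $k'(t)-k'(0)\ge\frac1{216}\lambda r|v_o|^2(t-6r)_+$. Integrating and using $(t-6r)_+^2\ge t^2/2-36r^2$, we obtain
$$k(t)-k(0)-tk'(0)\ge\lambda r|v_o|^2\Big(\frac{t^2}{864}-\frac{r^2}{12}\Big).$$
By (12), the quadratic term in $F$ adds at least $-8\cdot10^{-4}\lambda r|v_o|^2t^2$ to this remainder. As $8\cdot10^{-4}<1/864$, we conclude that
$$F(x+t\xi)-F(x)-tF'(x)\xi\ge-r^3e\ge-\epsilon e.$$

*Step 4: the lower bound.* For $\alpha\in[0,2\pi]$, define $\xi(\alpha)\in\mathbb R^2$ by $z(\xi(\alpha))=\exp(\mathrm i\alpha)$, and put $\zeta=\exp(2\mathrm i\alpha)$. Define $\psi(x,\alpha)$ by $\psi_o=1$ and
$$\psi_s(x,\alpha)=a_s\,\zeta^{\nu(s)}\chi_{I_1}(x_1)\chi_{I_2}(x_2)$$
when $s$ carries the rectangle $I_1\times I_2$.

Fix $x\in D$ and $\alpha$, and take $v=\psi(x,\alpha)$. Each of the terms (a)–(d) has zero second derivative at $x$ in the direction $\xi(\alpha)$:

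- In (a), $u_o=u_D=1$.
- In (b), either $w=0$ or $|x-c_Q|<3\ell$. In the latter case $Z$ agrees locally with $Z_0$, and $u_{Q^*}=\zeta u_Q$ gives $z(\xi)u_Q-\overline{z(\xi)}u_{Q^*}=0$.
- In (c), $s$ and $\hat s$ have the same level. By (13), $u_s=u_{\hat s}$ whenever $f_I''(x_i)\ne0$.
- In (d), either $u_Q=0$ or the term vanishes near $x$.

Since $\mathbb E\,q(\xi)=-1/4$, the left side of (1) equals $\frac1210^{-4}r$.

It remains to bound the integral on the right side of (1). Group the coordinates by level, so that
$$\psi(x,\alpha)=\sum_{\nu=0}^m\zeta^\nu\Psi_\nu(x).$$
Each product $\xi_i\xi_j$ is a fixed linear combination of $1$, $\zeta$ and $\bar\zeta$. Hence $\sigma_{ij}$ is a linear combination, with bounded coefficients, of the matrices
$$\varphi\,\Psi_\nu\Psi_{\nu'}^*,\qquad|\nu-\nu'|\le1.$$

The vector $\Psi_0$ is constant on $D$, with norm at most $\sqrt2$. For $\nu\ge1$, each point lies in the supports of at most 27 coordinates of $\Psi_\nu$. Thus the derivatives of $\Psi_\nu$ of order $j\le2$ have norm at most $C\sqrt{b_\nu}\,2^{j\nu}$. Using $\|vw^*\|_1=|v||w|$ and (11), we find
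$$\Big\|\sum_{i,j}\partial_i\partial_j\sigma_{ij}(x)\Big\|_1\le C\Big(1+\sum_{\nu=1}^mb_\nu4^\nu\Big)\le C.$$
Now (1) gives $\operatorname{dist}(F)\ge cr$, and $r\ge\frac12\epsilon^{1/3}$. Dividing $F$ by an absolute constant $C\ge1$ makes it 1-Lipschitz and keeps it $\epsilon$-supported. $\square$

Combining Theorem 3 with Lemma 1 and Proposition 3 gives matching bounds.

**Corollary 2.** *Let $d\ge2$ and $0<\epsilon\le1$. If the unital C\*-algebra $\mathcal A$ has an irreducible representation of dimension at least $12\epsilon^{-2/3}$, possibly infinite, then*
$$c\,\epsilon^{1/3}\le\Omega_d(\mathcal A_{sa},\epsilon)\le C_d\,\epsilon^{1/3}.$$
*In particular, these bounds hold for $\sup_n\Omega_d(\mathbb H_n,\epsilon)$.*

**Remark 1.** Theorem 1 needs no bound on the size of the function, but some such bound is necessary for matrices. By Proposition 1 and scaling, for $L\ge\epsilon$ there are $L$-Lipschitz $\epsilon$-supported curves in $\mathbb H_2$ at distance at least $c\sqrt{L\epsilon}$ from the convex curves. This is unbounded as $L\to\infty$.

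## 5. Application to DC Matrix Programming Problems

Let $H,K:D\to\mathbb H_n$ be continuous and convex, and let $F=H-K$. Under a subdifferential regularity assumption on $K$, Theorem 2 of [4] states that
$$\partial^s_\eta F(x)=\bigcap_{\eta'\ge0}\big\{\partial^s_{\eta+\eta'}H(x)\boxminus\partial^s_{\eta'}K(x)\big\},\tag{16}$$
where $X\boxminus Y=\{T:T+Y\subset X\}$. We ask how accurately the sets $\partial^s_\eta F(x)$ can be reproduced by one convex mapping.

**Definition 2.** For $\tilde x\in D$, let $\gamma(F,\tilde x)$ be the infimum of the numbers $\gamma\ge0$ for which some continuous convex $P:D\to\mathbb H_n$ satisfies
$$\partial^s_\eta F(\tilde x)\subset\partial^s_{\eta+\gamma e}P(\tilde x),\qquad\partial^s_\eta P(\tilde x)\subset\partial^s_{\eta+\gamma e}F(\tilde x),\qquad\forall\eta\ge0.\tag{17}$$

The next lemma uses the argument behind the optimality criterion of [2].

**Lemma 3.** *If $F:D\to\mathbb H_n$ is continuous and $\partial^s_{\epsilon e}F(x)\neq\emptyset$ for all $x\in D$, then for every $\tilde x\in D$,*
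$$\operatorname{dist}(F)-\epsilon/2\le\gamma(F,\tilde x)\le2\operatorname{dist}(F).$$

**Proof.** If $\|F-P\|_\infty\le\delta$, then (17) holds with $\gamma=2\delta$. This proves the upper bound.

Conversely, assume (17). After adding a constant to $P$, we may suppose that $P(\tilde x)=F(\tilde x)$. Given $x\in D$, choose $T\in\partial^s_{\epsilon e}F(x)$ and set
$$\eta:=F(\tilde x)-F(x)-T(\tilde x-x)+\epsilon e\ge0.$$
Then $T\in\partial^s_\eta F(\tilde x)$. The first inclusion in (17), evaluated at $x$, gives $P(x)\ge F(x)-(\gamma+\epsilon)e$.

The entries of $P$ are linear combinations of real convex functions, so $P$ is differentiable almost everywhere. At such a point $x$, we have $P'(x)\in\partial_0^sP(x)$. Exchanging $F$ and $P$ in the preceding argument gives $F(x)\ge P(x)-\gamma e$, and continuity extends this to $D$. Hence $P+\frac\epsilon2e$ is within $\gamma+\frac\epsilon2$ of $F$. $\square$

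**Theorem 4.** *Let $H,K:D\to\mathbb H_n$ be continuous and convex, and let $0<\epsilon\le L$. Suppose that $F=H-K$ is $L$-Lipschitz and that $\partial^s_{\epsilon e}F(x)\ne\emptyset$ for all $x\in D$. Then, for every $\tilde x\in D$,*
$$\gamma(F,\tilde x)\le\begin{cases}480\,L^{1/2}\epsilon^{1/2},&d=1,\\2C_d\,L^{2/3}\epsilon^{1/3},&d\ge2.\end{cases}$$
*When $\epsilon/L$ is smaller than an absolute constant, both bounds are attained up to a factor depending only on $d$, simultaneously at every $\tilde x$. One can take $n=2$ if $d=1$, and $n\le12(L/\epsilon)^{2/3}$ if $d\ge2$.*

**Proof.** By Lemma 1, $F/L$ is $(\epsilon/L)$-convex. The upper bounds follow from Theorem 2, Proposition 3 and Lemma 3.

For the lower bounds, take the mappings of Proposition 1 and Theorem 3 with parameter $\epsilon/L$, and multiply them by $L$. Each resulting mapping $F$ is smooth. It therefore equals $H-K$, where $K(x)=M|x|^2e$ and $H=F+K$ are convex for large $M$. Apply Lemma 3, and absorb the term $\epsilon/2$ when $\epsilon/L$ is small. $\square$

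**Remark 2.** Call $\tilde x\in S\subset D$ an $\eta$-minimizer of $F$ on $S$ if $F(\tilde x)-\eta\le F(x)$ for all $x\in S$. If $\|F-P\|_\infty\le\delta$, every $\eta$-minimizer of either mapping is an $(\eta+2\delta e)$-minimizer of the other. Under the assumptions of Theorem 4, one convex objective can thus replace $H-K$ for all feasible sets and all linear perturbations, with a loss of the order stated there.

## 6. Conclusions and Discussion

For 1-Lipschitz $\epsilon$-convex mappings on a cube, the optimal size-independent stability rate for the Loewner order is $\epsilon^{1/2}$ in one variable and $\epsilon^{1/3}$ in several. The rates remain the same under the stronger assumption that the strong $\epsilon e$-subdifferential is nonempty everywhere. In this setting, they quantify how far the sets computed by (16) can be from describing a convex relaxation.

Two questions remain open. For fixed $n\ge2$ and $d\ge2$, our results give only
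$$c\,\epsilon^{1/2}\le\Omega_d(\mathbb H_n,\epsilon)\le C_d\,\epsilon^{1/3}$$
as $\epsilon\to0$, and we do not know the exact order. We also do not know whether matrices of size smaller in order than $\epsilon^{-2/3}$ can attain the cube-root rate.
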